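\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{mydef}{Definition}
\newtheorem{mylmm}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}

\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Rounding Bottleneck Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Estimation Bottleneck of Hsu, Asoodeh, Salamatian, and Calmon maximizes $\chi^2(W;Y)$ over randomized representations $W$ of $X$ with $\chi^2(W;X)\le k-1$. Every partition of the alphabet of $X$ into $k$ clusters meets this constraint. We ask how many clusters a partition needs in order to lose at most $1+\epsilon$ times as much $\chi^2$-information about $Y$ as the best randomized representation. We prove that $(1+o(1))k/(e\epsilon)$ clusters are always sufficient and, in the worst case, necessary. The $o(1)$ term vanishes with $\epsilon$, uniformly in $k$ and $P_{XY}$. This is the case $\beta=2$ of a law that holds for constraints of every R\'enyi order $1<\beta<\infty$: with $Ck$ clusters, the worst relative excess loss is asymptotic to $\left((\beta-1)/(eC)\right)^{\beta-1}$. The excess is unbounded at $\beta=1$ and exponentially small at $\beta=\infty$.
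\end{abstract}

\section{Introduction}
The Information Bottleneck (IB) \cite{tishby} has inspired many clustering methods \cite{slonim,strouse}, although its solution is usually not a partition. Given $(X,Y)\sim P_{XY}$, it returns a randomized mapping $P_{W|X}$ that keeps $I(W;Y)$ large under a bound on $I(W;X)$. Hsu \textit{et al.} \cite{hsu} replaced the two mutual informations by $f$-informations. One of the resulting problems is the \emph{Estimation Bottleneck (EB)},
\begin{multline}\label{eq:EB}
\mathsf{B}_{\chi^2}(P_{XY},x)\triangleq\max_{W\to X\to Y}\chi^2(W;Y)\\
\text{s.t. }\chi^2(W;X)\le x.
\end{multline}
The objective in \eqref{eq:EB} has a clear meaning in terms of minimum mean square error (MMSE) \cite{calmon,asoodeh}. The constraint was motivated by analogy with the IB, and by the fact that $\chi^2$ bounds other divergences. In this paper, we ask which resource the constraint measures.

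A natural candidate is the number of clusters. If $W$ is a function of $X$ that takes $k$ values, then $1+\chi^2(W;X)=k$, whatever the probabilities of these values. The same holds for every member of the family
\begin{equation}\label{eq:N}
N_\beta(W;X)\triangleq\sum_w P_W(w)\,e^{D_\beta(P_{X|W=w}\|P_X)},
\end{equation}
where $D_\beta$ is the R\'enyi divergence of order $\beta\in[1,\infty]$. Here $N_2=1+\chi^2(W;X)$, and $\log N_\infty$ is the maximal leakage \cite{issa}. We compare the \emph{soft loss} with the \emph{hard loss},
\begin{align*}
\mathsf{L}_\beta(P_{XY},k)&\triangleq\chi^2(X;Y)-\max_{N_\beta(W;X)\le k}\chi^2(W;Y),\\
\mathsf{L}_{\rm hard}(P_{XY},n)&\triangleq\chi^2(X;Y)-\max_{Z}\chi^2(Z;Y),
\end{align*}
where $W\to X\to Y$, and $Z$ ranges over the functions of $X$ with at most $n$ values. Clearly $\mathsf{L}_\beta(P_{XY},k)\le\mathsf{L}_{\rm hard}(P_{XY},k)$. For $C\ge1$, let the \emph{rounding ratio} $\rho_\beta(C)$ be the least $\rho$ such that
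\begin{equation}\label{eq:rho}
\mathsf{L}_{\rm hard}(P_{XY},Ck)\le\rho\,\mathsf{L}_\beta(P_{XY},k)
\end{equation}
for all finite $P_{XY}$ and all real $k\ge1$, with $\rho_\beta(C)=\infty$ if there is no such $\rho$. Our main result is that, for every $1<\beta<\infty$,
\begin{equation}\label{eq:main}
\rho_\beta(C)-1\sim\left(\frac{\beta-1}{eC}\right)^{\beta-1}\quad\text{as }C\to\infty.
\end{equation}
In particular, about $k/(e\epsilon)$ clusters bring a partition within a factor $1+\epsilon$ of the loss of the EB, and the constant $1/e$ cannot be lowered.

For mutual information, the known comparisons with deterministic encoders bound the entropy or expected length of the output. The strong functional representation lemma gives a logarithmic gap \cite{sfrl}, and Flamich \textit{et al.} \cite{flamich} obtain a constant gap using functional information. When the number of outputs is fixed, Bhatt \textit{et al.} \cite{bhatt} showed that the IB can be far too optimistic.

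The closest result to \eqref{eq:main} that we know concerns $\beta=\infty$. There the constraint is that of the standard linear programming relaxation of $k$-means, and Makarychev \textit{et al.} \cite{mmsw} round it with an excess that decays exponentially in $C$. Their argument uses a pointwise bound on the assignment probabilities, which no finite order provides. At $\beta=2$, the quantity $N_2$ is the trace of the chain $X\to W\to X$, so the constraint is akin to the trace constraint in the Peng--Wei relaxation \cite{pengwei}. Finally, ordinary random coding (see, e.g., \cite{kostina}) leaves an additive error proportional to the largest distortion. That error can exceed the loss by any factor. The difficulty in \eqref{eq:main} is to make the error proportional to the loss itself, with no dependence on the alphabets.

Section~\ref{sec:geo} develops the geometric tools. Section~\ref{sec:law} uses them to establish \eqref{eq:main}, and Section~\ref{sec:ends} treats the orders $1$ and $\infty$.

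\section{Geometry of Soft Clusterings}\label{sec:geo}
\subsection{Notation}
All alphabets are finite, all symbols have positive probability, and logarithms are natural. We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and $\|Z\|=(\E|Z|^2)^{1/2}$. Unless stated otherwise, $1<\beta<\infty$, and
\[
s\triangleq\beta-1,\qquad\kappa\triangleq(s/e)^s.
\]
Let $u_w(x)=P_{W|X}(w|x)$. The \emph{weight} of a symbol $w$ is
\[
\tau_w\triangleq\big(\E[u_w(X)^s\mid W=w]\big)^{1/s}\le1,
\]
and Bayes' rule gives $N_\beta(W;X)=\sum_w\tau_w$. The same identity holds at $\beta=1$ with the geometric mean, and at $\beta=\infty$ with the maximum. Note that $N_\beta\ge1$, that $N_\beta$ is non-decreasing in $\beta$, and that $N_2(W;X)=N_2(X;W)$. The normalized variable $U\triangleq u_W(X)/\tau_W$ satisfies, for all $M>0$,
\begin{equation}\label{eq:U}
\E[U^s\mid W]=1,\qquad\Pr(U>M\mid W)\le M^{-s}.
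\end{equation}

\subsection{Euclidean Formulation}
A \emph{triple} $(X,W,V)$ consists of jointly distributed $X$ and $W$ and a vector $V=v(X)\in\mathbb{R}^d$, for any $d$. Given a triple, we set
\begin{gather*}
k=N_\beta(W;X),\qquad c_w=\E[V\mid W=w],\\
\Delta=|V-c_W|,\qquad L=\|\Delta\|^2=\mmse(V|W).
\end{gather*}
A \emph{codebook} is a finite set $\K\subset\mathbb{R}^d$. We denote by $Q(n)$ the minimum of $\|\dist(V,\K)\|^2$ over codebooks with at most $n$ points. The next lemma restates the MMSE interpretation of $\chi^2$-information \cite{calmon}.

\begin{mylmm}\label{lm:euclid}
For $\beta\in[1,\infty]$, the ratio $\rho_\beta(C)$ is the least $\rho$ such that $Q(Ck)\le\rho L$ for every triple.
\end{mylmm}
\begin{proof}
See the Appendix.
\end{proof}

Our starting point is a coarse codebook, obtained by adapting the filtering method of Lin and Vitter \cite{linvitter}.

\begin{mylmm}\label{lm:coarse}
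Every triple has a codebook $\K$ with at most $9^{1+1/s}k$ points such that $\|\dist(V,\K)\|^2\le64L$ and $\|\dist(c_W,\K)\|^2\le81L$.
\end{mylmm}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Sampling with Overshoot}
We improve a given codebook by adding random points to it. The outcome depends on how well the given codebook represents the centroids $c_w$, which we measure as follows.

\begin{mydef}[Anchor]
An anchor for a triple is a codebook $\K_0$ together with a distribution $\pi_w$ on $\K_0$ for each $w$. Its spread $\sigma_w$ and bias $b_w$ are given by
\[
\sigma_w^2=\sum_{c}\pi_w(c)|c-c_w|^2,\qquad b_w=c_w-\sum_{c}\pi_w(c)\,c.
\]
\end{mydef}

Averaging $|z-c|^2$ over $\pi_w$ shows that, for every $z\in\mathbb{R}^d$,
\begin{equation}\label{eq:anchor}
\dist(z,\K_0)^2-|z-c_w|^2\le\sigma_w^2+2\langle z-c_w,b_w\rangle.
\end{equation}
Hence leaving $c_w$ out of the codebook costs a point $z$ at most about $\sigma_w^2$, unless $z$ lies far from $c_w$ in the direction $b_w$. Such a point gains much more from a codeword placed beyond $c_w$ in that direction. Algorithm~\ref{alg} samples both kinds of codeword.

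\begin{algorithm}[t]
\caption{Sampling with overshoot}\label{alg}
\begin{algorithmic}[1]
\Input a triple, an anchor, integers $n_1,n_2,J\ge1$
\Output a codebook $\K$ with $|\K|\le|\K_0|+n_1+n_2$
\State $\K\gets\K_0$
\For{$n_1$ independent rounds}
\State draw $w$ with probability $\tau_w/k$; add $c_w$ to $\K$
\EndFor
\For{$n_2$ independent rounds}
\State draw $(w,i)$, $i\in[J]$, with probability $\tau_w/(kJ)$
\State add $c_w+2^ib_w$ to $\K$
\EndFor
\State \Return $\K$
\end{algorithmic}
\end{algorithm}

\begin{mylmm}\label{lm:sample}
Let $0<\eta\le\frac12$, and define
\begin{gather*}
\Lambda_w=(1+\eta)\sigma_w^2+36\eta^{-3}|b_w|^2,\qquad A=\frac{36Jk}{\eta n_2},\\
\mathcal{E}=\E\Big[\min\big\{2|b_W|\Delta,\;|b_W|^2AU\big\}\,\ind\{AU\ge1\}\Big].
\end{gather*}
Some output $\K$ of Algorithm~\ref{alg} satisfies
\begin{multline}\label{eq:sample}
\|\dist(V,\K)\|^2\le L+\kappa\left(\frac{k}{(1-\eta)n_1}\right)^{s}\E\Lambda_W\\
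+\frac{2\mathcal{E}}{\eta}+\frac{8L}{\eta2^J}.
\end{multline}
\end{mylmm}
\begin{proof}
See the Appendix.
\end{proof}

As a first application, take $\beta=2$ and $\eta=\frac12$. Let $\K_0$ be the codebook of Lemma~\ref{lm:coarse}, and let $\pi_w$ be the point mass at the codeword nearest to $c_w$. Then $\|\sigma_W\|^2=\|b_W\|^2\le81L$, and $\mathcal{E}\le A\|b_W\|^2$ by \eqref{eq:U}. The excess over $L$ in \eqref{eq:sample} is therefore $O(k/n_1+Jk/n_2+2^{-J})L$. Choosing $J=O(\log T)$ and $n_1,n_2=O(kTJ)$, we find a universal constant $A_0$ such that, for every triple and every $T\ge2$,
\begin{equation}\label{eq:weak}
Q\big(A_0N_2(W;X)\,T\log T\big)\le\Big(1+\frac1T\Big)\mmse(V|W).
\end{equation}

\subsection{Nearly Unbiased Anchors}
The logarithm in \eqref{eq:weak} comes from the $J$ scales of overshoot, whose cost is proportional to $\|b_W\|^2$. For $\beta<2$, the bias even affects the exponent that \eqref{eq:sample} yields. To reach \eqref{eq:main} we need an anchor whose bias is small and whose mean square spread is essentially $L$.

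Quantizers with no bias are known as dual quantizers \cite{pages}. They require every $c_w$ to lie in the convex hull of the codebook, and so may need more codewords than the dimension. A small bias is much cheaper. We obtain it by quantizing $c_W$ repeatedly and feeding back the accumulated error, as in sigma-delta modulation \cite{gray}. Each round applies \eqref{eq:weak} with the roles of $X$ and $W$ exchanged, which the symmetry of $\chi^2$-information allows.

\begin{mylmm}\label{lm:anchor}
Let $0<\eta\le\frac12$ and $\bar s=\min\{s,1\}$. For every integer $T\ge T_0(s,\eta)$, every triple has an anchor with
\begin{gather*}
|\K_0|=O\big(kT^{1+1/\bar s}\log T\big),\\
\|\sigma_W\|^2\le e^{5\eta}L,\qquad\|b_W\|^2=O(L/T).
\end{gather*}
The implied constants depend only on $s$ and $\eta$.
\end{mylmm}
\begin{proof}
See the Appendix.
\end{proof}

\section{Rounding Bottleneck Problems}\label{sec:law}
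Lemmas~\ref{lm:sample} and \ref{lm:anchor} give the upper bound in \eqref{eq:main}. In this section, we describe sources that attain it, state the resulting law, and specialize it to the EB.

\subsection{Extremal Sources}\label{sec:source}
Fix integers $2\le j\le r$ and $\ell\ge2$, and a probability $\delta\in(0,1)$. Let $m$ be large. For $B\subseteq[m]$, let $\phi(B)$ be the $0/1$ vector, indexed by the $j$-subsets of $[m]$, that marks the $j$-subsets of $B$. Writing $a_i=\binom{i}{j}$, we have $\langle\phi(B),\phi(B')\rangle=a_{|B\cap B'|}$. The source has two types of symbol.
\begin{enumerate}
\item \textbf{Common symbols} (probability $1-\delta$): $X$ is a uniform $(r+1)$-subset of $[m]$, $V=\phi(X)$, and $W$ is a uniform $r$-subset of $X$.
\item \textbf{Rare symbols} (probability $\delta$): $X=(w_1,\dots,w_\ell)$ is a uniform tuple of pairwise disjoint $r$-subsets, $V=\sum_i\phi(w_i)$, and $W$ is uniform among the $w_i$.
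\end{enumerate}
Clustering instances built from set containment appear in \cite{johnson}. Here the two types play different roles. When $\delta$ is small and $r$ is large, the common symbols determine the loss, while the rare ones determine $N_\beta$. A codebook that can afford only a fraction of the vectors $\phi(w)$ misses all $\ell$ parts of a rare symbol with a roughly Poisson probability. The next lemma shows that no other choice of codewords avoids this cost.

\begin{mylmm}\label{lm:converse}
Let $1<\beta\le\infty$, and let $\tau$ be the $L^{\beta-1}$ norm of a random variable that equals $1/\ell$ with probability $\delta$ and $1/(r+1)$ otherwise. If $C\tau\le1$, then
\begin{equation}\label{eq:converse}
\rho_\beta(C)-1\ge\frac{\delta\,(a_r-a_{r-1})(1-C\tau)^\ell}{(1-\delta)(a_{r+1}-a_r)+\delta(\ell-1)a_r}.
\end{equation}
\end{mylmm}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The Rounding Law}
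With $\delta=(s/C)^s$ and a suitable choice of the other parameters, \eqref{eq:converse} meets the upper bound.

\begin{mythm}[Rounding Law]\label{thm:main}
For every $1<\beta<\infty$,
\[
\lim_{C\to\infty}C^{\beta-1}\big(\rho_\beta(C)-1\big)=\left(\frac{\beta-1}{e}\right)^{\beta-1}.
\]
\end{mythm}
\begin{proof}
See the Appendix.
\end{proof}

Since $\rho_\beta$ is non-increasing, the theorem can be inverted. By Lemma~\ref{lm:euclid}, it then becomes a one-shot, fixed-rate source coding theorem for squared error in any dimension. A randomized encoder can be replaced by a deterministic one with at most $1+\epsilon$ times its distortion, at rate
\[
\log N_\beta(W;X)+\frac{1}{\beta-1}\log\frac1\epsilon+\log\frac{\beta-1}{e}+o(1)
\]
as $\epsilon\to0$. In the worst case this rate is exact, including the constant term.

\subsection{Estimation Bottleneck}
The case $\beta=2$ answers the question of the introduction.

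\begin{mycor}\label{cor:EB}
Let $C^*(\epsilon)$ be the infimum of the numbers $C$ with the following property. For every $P_{XY}$ and $x\ge0$, there is a function $Z$ of $X$ with at most $C(1+x)$ values such that
\[
\chi^2(X;Y)-\chi^2(Z;Y)\le(1+\epsilon)\big(\chi^2(X;Y)-\mathsf{B}_{\chi^2}(P_{XY},x)\big).
\]
Then $\epsilon\,C^*(\epsilon)\to1/e$ as $\epsilon\to0$.
\end{mycor}

\section{The Extreme Orders}\label{sec:ends}
The exponent in Theorem~\ref{thm:main} vanishes as $\beta\to1$ and diverges as $\beta\to\infty$. The two endpoints behave accordingly.

\begin{mythm}[Extreme Orders]\label{thm:ends}
We have $\rho_1(C)=\infty$ for every $C\ge1$. Moreover, as $C\to\infty$,
\[
\log\big(\rho_\infty(C)-1\big)=-C+O(\log C).
\]
\end{mythm}
\begin{proof}
See the Appendix.
\end{proof}

The upper bound on $\rho_\infty$ is essentially that of \cite{mmsw}, and we include a short proof for completeness. By Jensen's inequality, $I(W;X)\le\log N_1(W;X)$. Thus no inequality of the form \eqref{eq:rho} holds under the usual IB constraint $I(W;X)\le\log k$ either.

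\section{Final Remarks}
We have shown that the $\chi^2$ constraint of the EB measures a number of clusters, and we have found the asymptotically exact number of clusters needed at every finite order above one. The lower bound in Theorem~\ref{thm:main} persists when relevance is measured by any $f$-information with $f$ twice continuously differentiable near $1$ and $f''(1)>0$, including $I(W;Y)$. Indeed, for the channel built in the proof of Lemma~\ref{lm:euclid}, $I_f(W;Y)=\frac12f''(1)\chi^2(W;Y)+o(\epsilon^2)$ uniformly in $W$ as $\epsilon\to0$. Our upper bound uses Euclidean geometry, and we do not know its analogue for $I(W;Y)$. The extremal sources also have large alphabets and large $k$, so the law may be different when $k$ or the alphabet of $Y$ is fixed.

\appendix
\subsection{Proof of Lemma~\ref{lm:euclid} (Euclidean Formulation)}
Given $P_{XY}$, let $v(x)=\big(P_{Y|X}(y|x)/\sqrt{P_Y(y)}\big)_y$. If $W\to X\to Y$, then $c_w=\big(P_{Y|W}(y|w)/\sqrt{P_Y(y)}\big)_y$. Hence $1+\chi^2(W;Y)=\|c_W\|^2$, and
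\[
\chi^2(X;Y)-\chi^2(W;Y)=\mmse(V|W).
\]
By the centroid and nearest neighbor rules, $Q(n)$ is the least value of $\mmse(V|Z)$ over functions $Z$ of $X$ with at most $n$ values. Thus $\mathsf{L}_{\rm hard}(P_{XY},n)=Q(n)$. Since $Q$ is non-increasing, the inequality for triples implies \eqref{eq:rho}.

Conversely, take a triple and translate it so that $\E V=0$. For small $\epsilon>0$, define a channel with outputs in $[d]\times\{+,-\}$ by
\[
P_{Y|X}(i,\pm|x)=\frac{1\pm\epsilon v_i(x)}{2d}.
\]
Then $P_Y$ is uniform, and $\chi^2(W';Y)=\frac{\epsilon^2}{d}\|\E[V|W']\|^2$ whenever $W'\to X\to Y$. Every loss is therefore $\epsilon^2/d$ times the corresponding MMSE, and \eqref{eq:rho} implies $Q(Ck)\le\rho L$.

\subsection{Proof of Lemma~\ref{lm:coarse} (Coarse Codebook)}
Let $M=9^{1/s}$ and $\mu=1/(9M)$. Place a mass $\tau_w$ at each $c_w$, so that the total mass is $k\ge1$. Let $R(z)$ be the least radius of a closed ball around $z$ with mass at least $\mu$. The function $R$ is $1$-Lipschitz.

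Consider the event $F=\{U\le M,\ \Delta<R(V)\}$. The open ball of radius $R(z)$ around $z$ has mass less than $\mu$, so $\Pr(F\mid X)\le M\mu=\frac19$. By \eqref{eq:U}, also $\Pr(U>M\mid W)\le\frac19$. Pointwise,
\[
R(V)\le R(V)\ind_F+R(c_W)\ind\{U>M\}+\Delta.
\]
Taking norms and using $R(c_W)\le R(V)+\Delta$, we get
\[
\|R(V)\|\le\tfrac13\|R(V)\|+\tfrac13\big(\|R(V)\|+\sqrt L\big)+\sqrt L,
\]
that is, $\|R(V)\|\le4\sqrt L$.

Now scan the points $z=v(x)$ in increasing order of $R(z)$. Keep $z$ if its closed ball of radius $R(z)$ is disjoint from the balls of the points already kept. At most $k/\mu=9^{1+1/s}k$ points are kept, and each scanned $z$ is within $2R(z)$ of one of them. Hence $\|\dist(V,\K)\|\le8\sqrt L$, and $\|\dist(c_W,\K)\|\le9\sqrt L$ by the triangle inequality.

\subsection{Proof of Lemma~\ref{lm:sample} (Sampling with Overshoot)}
For $0<u\le1$ and $\lambda>0$, concavity gives $1-e^{-\lambda}\ge u(1-e^{-\lambda/u})$. Since $e^{-t}\le\kappa t^{-s}$ for $t>0$,
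\begin{equation}\label{eq:cover}
u-(1-e^{-\lambda})\le ue^{-\lambda/u}\le\kappa\,u^{1+s}\lambda^{-s}.
\end{equation}
The right side is convex and homogeneous of degree one in $(u,\lambda)$, and hence subadditive.

Fix $x$, and write $v=v(x)$ and $u_w=u_w(x)$. Define the \emph{gain} of a point $c$ as $G(c)=\dist(v,\K_0)^2-|v-c|^2$. Let $g_w=G(c_w)$ and $h_w=2\langle v-c_w,b_w\rangle$. By \eqref{eq:anchor} and direct expansion,
\begin{gather}
g_w\le\sigma_w^2+h_w,\label{eq:g}\\
G(c_w+tb_w)=g_w+th_w-t^2|b_w|^2.\label{eq:ray}
\end{gather}
The largest gain in $\K_0$ is zero. Let $\gamma_1$ and $\gamma$ be the expected largest gain in $\K$ after the first loop and after the second loop, respectively. We compare $\gamma$ with $\sum_wu_wg_w$ by splitting the symbols into
\[
\W_1=\{w:g_w\le\Lambda_w\},\quad\W_2=\{w:\Lambda_w<g_w\le\eta\gamma\},
\]
and the set $\W_3$ of all others. Put $\omega=1-\eta\sum_{\W_2}u_w$. Then $\omega\ge1-\eta\ge\frac12$ and $\omega\ge\sum_{\W_1}u_w$, and
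\begin{equation}\label{eq:W2}
\sum_{\W_2}u_wg_w\le(1-\omega)\gamma.
\end{equation}

\emph{The class $\W_1$.} Let $\lambda_w=n_1\tau_w/k$, and for $y>0$ let $S_y=\{w\in\W_1:g_w>y\}$. The first loop draws a symbol of $S_y$ with probability at least $1-\exp(-\sum_{S_y}\lambda_w)$. For non-empty $S_y$, apply \eqref{eq:cover} with $u=\sum_{S_y}u_w/\omega$ and $\lambda=\sum_{S_y}\lambda_w$. Using subadditivity and integrating over $y>0$, we obtain
\begin{equation}\label{eq:W1}
\sum_{\W_1}u_wg_w\le\omega\gamma_1+\frac{\kappa}{(1-\eta)^s}\sum_wu_w\Big(\frac{u_w}{\lambda_w}\Big)^s\Lambda_w.
\end{equation}

\emph{The class $\W_3$.} Here $g_w>\Lambda_w\ge(1+\eta)\sigma_w^2$, so \eqref{eq:g} gives $0<g_w\le2h_w/\eta$. In particular $b_w\ne0$, and
\[
\theta_w\triangleq\frac{h_w}{|b_w|^2}\ge\frac{18}{\eta^2}\ge72,\qquad
\gamma<\frac{g_w}{\eta}\le\frac{2h_w}{\eta^2}\le\frac{h_w\theta_w}{9}.
\]
We distinguish three cases.

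(a) $\theta_w>2^J$. By the Cauchy--Schwarz inequality, $h_w\theta_w\le4|v-c_w|^2$. Hence $g_w\le8|v-c_w|^2/(\eta2^J)$.

(b) $\theta_w\le2^J$ and $\theta_w<Au_w/\tau_w$. Then $Au_w/\tau_w\ge1$, and
\[
g_w\le\frac2\eta\min\Big\{2|b_w||v-c_w|,\;|b_w|^2A\frac{u_w}{\tau_w}\Big\}.
\]

(c) $Au_w/\tau_w\le\theta_w\le2^J$. Choose $i\in[J]$ with $2^i\in[\theta_w/3,2\theta_w/3]$. By \eqref{eq:ray}, $G(c_w+2^ib_w)\ge\frac29h_w\theta_w$, which exceeds $\gamma$ by at least $h_w\theta_w/9$.

To account for case (c), we use a threshold argument familiar from prophet inequalities \cite{prophet}. A round of the second loop raises the current largest gain $\Gamma$ by $(G(c)-\Gamma)_+$, where the new point $c$ is independent of $\Gamma$, and $\E\Gamma\le\gamma$. By Jensen's inequality, the expected increase is at least $\E(G(c)-\gamma)_+$. Summing over the rounds,
\[
\gamma-\gamma_1\ge\frac{n_2}{kJ}\sum_{\rm(c)}\frac{\tau_wh_w\theta_w}{9}\ge\frac4\eta\sum_{\rm(c)}u_wh_w\ge2\sum_{\rm(c)}u_wg_w.
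\]
Thus case (c) contributes at most $\omega(\gamma-\gamma_1)$ to $\sum_wu_wg_w$.

Add this to \eqref{eq:W2}, \eqref{eq:W1}, and the bounds for (a) and (b). The terms involving $\gamma$ and $\gamma_1$ sum to $\gamma$, so the remaining terms bound $\sum_wu_wg_w-\gamma$. This difference equals the expected value of $\dist(v,\K)^2$ minus $\E[\Delta^2\mid X=x]$. Finally, average over $X$, and note that $\E[U^s\Lambda_W]=\E\Lambda_W$ by \eqref{eq:U}. This proves \eqref{eq:sample} on average over $\K$, and hence for some $\K$.

\subsection{Proof of Lemma~\ref{lm:anchor} (Nearly Unbiased Anchors)}
\emph{The case $s\ge1$.} Here $N_2(X;W)=N_2(W;X)\le k$. Assume $T\ge1/\eta$. We construct random vectors $\xi_0=0,\xi_1,\dots,\xi_T$, all of them functions of $W$. Given $\xi_t$, let $z_t=c_W+\eta\xi_t$. Since $V-c_W$ is orthogonal to every function of $W$,
\[
\mmse(z_t|X)\le\|z_t-V\|^2=L+\eta^2\|\xi_t\|^2.
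\]
Apply \eqref{eq:weak} to the triple $(W,X,z_t)$, in which $W$ is the source and $X$ is its representation. This gives a function $\hat z_t$ of $W$, with at most $A_0kT\log T$ values, such that
\begin{equation}\label{eq:round}
\|\hat z_t-z_t\|^2\le\Big(1+\frac1T\Big)\big(L+\eta^2\|\xi_t\|^2\big).
\end{equation}
Set $e_t=\hat z_t-c_W$ and $\xi_{t+1}=\xi_t-e_t$. Then $\hat z_t-z_t=e_t-\eta\xi_t$, so the left side of \eqref{eq:round} equals
\[
(1-\eta)\|e_t\|^2+\eta\big(\|\xi_{t+1}\|^2-\|\xi_t\|^2\big)+\eta^2\|\xi_t\|^2.
\]
Therefore $\Phi_t\triangleq(1-\eta)\sum_{i<t}\|e_i\|^2+\eta\|\xi_t\|^2$ satisfies
\[
\Phi_{t+1}\le\Big(1+\frac\eta T\Big)\Phi_t+\Big(1+\frac1T\Big)L.
\]
As $\Phi_0=0$, it follows that $\Phi_T\le e^\eta(T+1)L\le e^{2\eta}TL$.

Let $\K_0$ consist of all values of $\hat z_0,\dots,\hat z_{T-1}$, and let $\pi_w$ be the empirical distribution of $\hat z_0(w),\dots,\hat z_{T-1}(w)$. Then $|\K_0|\le A_0kT^2\log T$ and $b_W=\xi_T/T$. Consequently,
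\[
\|\sigma_W\|^2\le\frac{\Phi_T}{(1-\eta)T}\le e^{4\eta}L,\qquad
\|b_W\|^2\le\frac{\Phi_T}{\eta T^2}\le\frac{3L}{\eta T}.
\]

\emph{The case $s<1$.} Now $N_2$ may be much larger than $k$, so we first truncate. Let $M=T^{1/s}$, so that $\Pr(U>M\mid W)\le1/T\le\frac12$, and let $\K$ be given by Lemma~\ref{lm:coarse}. Put $\tilde W=W$ if $U\le M$. Otherwise, let $\tilde W$ be the point of $\K$ nearest to $c_W$, regarded as a new symbol.

At order two, each new symbol has weight at most $1$. An old symbol $w$ has weight
\[
\tau_w\,\E[U\mid W=w,\ U\le M]\le2M^{1-s}\tau_w,
\]
by \eqref{eq:U}. Hence $N_2(\tilde W;X)=O(kT^{1/s-1})$. Estimating $V$ by $c_w$ on an old symbol, and by the codeword itself on a new one, gives
\begin{align*}
\mmse(V|\tilde W)&\le\big\|\Delta+\dist(c_W,\K)\ind\{U>M\}\big\|^2\\
&\le\big(1+9/\sqrt T\big)^2L.
\end{align*}
Apply the first case, at order two, to $(X,\tilde W,V)$. Keep the resulting codebook, which has $O(kT^{1+1/s}\log T)$ points, and the distributions $\pi_w$ of the old symbols.

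Returning from $\tilde W$ to $W$ has two effects. It multiplies the probability of each $w$ by at most $T/(T-1)$. It also moves the centroid from $\tilde c_w=\E[V\mid\tilde W=w]$ to $c_w$, which changes $\sigma_w$ and $|b_w|$ by at most $|\tilde c_w-c_w|$. By the Cauchy--Schwarz inequality,
\begin{align*}
\tfrac12|\tilde c_w-c_w|&\le\big|\E[(V-c_w)\ind\{U>M\}\mid W=w]\big|\\
&\le\big(\E[\Delta^2\mid W=w]/T\big)^{1/2}.
\end{align*}
So $\|\tilde c_W-c_W\|\le2\sqrt{L/T}$. We conclude that $\|b_W\|^2=O(L/T)$ and $\|\sigma_W\|^2\le(e^{4\eta}+O(T^{-1/2}))L$. The latter is at most $e^{5\eta}L$ for large $T$.

\subsection{Proof of Lemma~\ref{lm:converse} (Extremal Sources)}
Consider the triple of Section~\ref{sec:source}. We let $m\to\infty$ with all other parameters fixed, so that $|V|^2$ stays bounded. For either type of symbol, $W$ is a uniform $r$-subset. Thus every weight equals $\tau$, and $k=\tau\binom mr$. Since $\langle V,\phi(W)\rangle=a_r$, estimating $V$ by $\phi(W)$ shows that
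\[
L\le\bar L\triangleq\|V\|^2-a_r.
\]
This $\bar L$ is the denominator in \eqref{eq:converse}.

Let $Z$ be a function of $X$ with at most $Ck$ values. Write $\hat c_z=\E[V\mid Z=z]$ and $\Psi=2\langle V,\hat c_Z\rangle-|\hat c_Z|^2$. Then $\mmse(V|Z)=\|V\|^2-\E\Psi$. By Lemma~\ref{lm:euclid}, it suffices to prove that, uniformly in $Z$,
\begin{equation}\label{eq:goal}
\E\Psi\le a_r-\delta(a_r-a_{r-1})(1-C\tau)^\ell+o(1).
\end{equation}

\emph{Each codeword accounts for at most one $r$-subset.} For an $r$-subset $w$, define
\[
\psi(w)=\max_z\frac{\big(2\langle\phi(w),\hat c_z\rangle-|\hat c_z|^2-a_{r-1}\big)_+}{a_r-a_{r-1}}\in[0,1].
\]
Distinct vectors $\phi(w)$ have inner product at most $a_{r-1}$. For any vector $c$ and any non-empty family $\mathcal F$ of $r$-subsets, we therefore have
\begin{align*}
\sum_{w\in\mathcal F}\big(2\langle\phi(w),c\rangle-|c|^2\big)&\le\frac{1}{|\mathcal F|}\Big|\sum_{w\in\mathcal F}\phi(w)\Big|^2\\
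&\le a_r+(|\mathcal F|-1)a_{r-1}.
\end{align*}
Hence each $z$ contributes at most $1$ to $\sum_w\psi(w)$, and the average of $\psi$ over all $r$-subsets is at most $C\tau$.

\emph{A cluster rarely identifies more than $r$ elements.} Let $S(X)\subseteq[m]$ be the set of elements that occur in $X$. It has at most $\ell r$ elements and is uniform given its size. Fix $\epsilon>0$, and call $i\in[m]$ \emph{heavy} for $z$ if $\Pr(i\in S(X)\mid Z=z)\ge\epsilon$. Each $z$ has at most $\ell r/\epsilon$ heavy elements. Let $H$ be the set of elements of $S(X)$ that are heavy for $Z$. A union bound over $z$ and over $(r+1)$-sets of heavy elements gives
\[
\Pr(|H|>r)\le Ck\Big(\frac{\ell r}{\epsilon}\Big)^{r+1}\Big(\frac{\ell r}{m}\Big)^{r+1}=O(1/m).
\]
Since $\Psi\le|V|^2$, this event contributes at most $O(1/m)$ to $\E\Psi$.

\emph{Bounding $\Psi$ when $|H|\le r$.} A coordinate of $\hat c_Z$ is less than $\epsilon$ if its index contains an element that is not heavy. Each coordinate contributes at most $1$ to $\Psi$, and at most $0$ if $V$ vanishes there. Therefore
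\[
\Psi\le\#\{B\subseteq H:|B|=j,\ V_B=1\}+2\epsilon|V|^2.
\]
For a common symbol, the count is at most $a_r$.

For a rare symbol, the count is $\sum_ia_{|H\cap w_i|}$. Suppose first that $H$ is none of the $w_i$. Then the numbers $|H\cap w_i|$ are at most $r-1$ and sum to at most $r$. The sequence $(a_i)$ is convex and non-decreasing with $a_0=a_1=0$, so the count is at most $a_{r-1}$. If instead $H=w_i$, then the other parts contain no heavy element, and
\[
\Psi\le2\langle\phi(w_i),\hat c_Z\rangle-|\hat c_Z|^2+2\epsilon|V|^2.
\]
In both cases,
\begin{align*}
\Psi-2\epsilon|V|^2&\le a_{r-1}+(a_r-a_{r-1})\max_i\psi(w_i)\\
&\le a_r-(a_r-a_{r-1})\prod_{i=1}^\ell\big(1-\psi(w_i)\big).
\end{align*}
The tuple $(w_1,\dots,w_\ell)$ is within $O(1/m)$ in total variation of a tuple of independent uniform $r$-subsets. So the product has mean at least $(1-C\tau)^\ell-O(1/m)$. Letting $m\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:goal}.

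\subsection{Proof of Theorem~\ref{thm:main} (Rounding Law)}
\emph{Upper bound.} Fix $0<\eta<\frac12$. Since $1-\bar s^2<1$, we can also fix an exponent $\zeta$ with
\[
\bar s(1-\bar s)<\zeta<\frac{\bar s}{1+\bar s}.
\]
All estimates below are uniform over triples. Take the anchor of Lemma~\ref{lm:anchor} with $T=\lceil C^\zeta\rceil$. Then $|\K_0|=o(Ck)$ and $\|b_W\|^2=O(LC^{-\zeta})$. Run Algorithm~\ref{alg} with
\begin{gather*}
n_1=\lceil(1-2\eta)Ck\rceil,\qquad n_2=\lceil\eta Ck\rceil,\\
J=\lceil(1+s)\log_2C\rceil.
\end{gather*}
For large $C$, the output has at most $Ck$ points. Moreover, $A=O(C^{-1}\log C)$, and the last term in \eqref{eq:sample} is $O(LC^{-1-s})$.

We claim that $\mathcal E=o(C^{-s})L$. If $s\ge1$, then $AU\ind\{AU\ge1\}\le(AU)^s$, and \eqref{eq:U} gives
\[
\mathcal E\le A^s\|b_W\|^2=O\big(LC^{-s-\zeta}\log^sC\big).
\]
If $s<1$, put $M=C^{1+s}$. Bound the minimum in $\mathcal E$ by its first entry when $U>M$, and by its second entry otherwise. By the Cauchy--Schwarz inequality and \eqref{eq:U},
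\begin{align*}
\mathcal E&\le2\|b_W\|\sqrt L\,M^{-s/2}+A\|b_W\|^2M^{1-s}\\
&=O\big(LC^{-(\zeta+s+s^2)/2}+LC^{-\zeta-s^2}\log C\big).
\end{align*}
The claim follows because $\zeta+s^2>s$.

Finally, $\E\Lambda_W\le((1+\eta)e^{5\eta}+o(1))L$. Lemmas~\ref{lm:euclid} and \ref{lm:sample} now give
\[
\limsup_{C\to\infty}C^s\big(\rho_\beta(C)-1\big)\le\frac{\kappa\,(1+\eta)e^{5\eta}}{(1-\eta)^s(1-2\eta)^s},
\]
and the right side tends to $\kappa$ as $\eta\to0$.

\emph{Lower bound.} Fix $p\in(0,1)$ and an integer $\ell>\max\{s,1\}$. For $C>s$, take $\delta=(s/C)^s$ and $j=\lfloor pr\rfloor$ in Lemma~\ref{lm:converse}, and let $r\to\infty$. Then
\[
C\tau\to\frac s\ell<1,\qquad\frac{a_{r-1}}{a_r}\to1-p,\qquad\frac{a_{r+1}}{a_r}\to\frac1{1-p}.
\]
It follows that
\[
\rho_\beta(C)-1\ge\frac{\delta p\,(1-s/\ell)^\ell}{p/(1-p)+\delta\ell}.
\]
Since $\delta\to0$ as $C\to\infty$,
\[
\liminf_{C\to\infty}C^s\big(\rho_\beta(C)-1\big)\ge(1-p)\,s^s(1-s/\ell)^\ell.
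\]
The right side tends to $\kappa$ as $p\to0$ and $\ell\to\infty$.

\subsection{Proof of Theorem~\ref{thm:ends} (Extreme Orders)}
\emph{Order one.} With probability $\delta$, let $X=0$ and $V=0$, and let $W$ be uniform on $[m]$. Otherwise, let $X=W$ be uniform on $[m]$, and let $V$ be the $X$-th standard basis vector of $\mathbb R^m$. Every weight is $m^{-\delta}$, so $k=m^{1-\delta}$. Estimating $V$ by the $W$-th basis vector shows that $L\le\delta$.

The squared distances from $t$ distinct basis vectors to any one point sum to at least $t-1$. Hence $Q(Ck)\ge(1-\delta)(1-Ck/m)$. Letting $m\to\infty$ gives $\rho_1(C)\ge(1-\delta)/\delta$, and $\delta$ is arbitrary.

\emph{Order infinity.} Let $k=N_\infty(W;X)$ and $C>82$. Since $N_2\le k$, Lemma~\ref{lm:coarse} at order two gives a codebook $\K_0$ with at most $81k$ points. Run only the first loop of Algorithm~\ref{alg}, with $\tau_w=\max_xu_w(x)$ and $n_1=\lfloor(C-81)k\rfloor$. In the notation of the proof of Lemma~\ref{lm:sample}, $\lambda_w\ge(C-82)u_w$. Apply the first inequality in \eqref{eq:cover} to the sets $\{w:g_w>y\}$ and integrate over $y>0$. This gives
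\[
\sum_wu_wg_w-\gamma_1\le e^{82-C}\dist(v,\K_0)^2.
\]
Averaging over $X$, we get $\rho_\infty(C)\le1+64e^{82-C}$.

For the lower bound, use Lemma~\ref{lm:converse} with $\delta=\frac12$, $\ell=r+1=\lceil C^2\rceil$, and $j=r$. Then $\tau=1/\ell$ and $(a_{r-1},a_r,a_{r+1})=(0,1,\ell)$. For $C\ge2$, we obtain
\[
\rho_\infty(C)-1\ge\frac{(1-C/\ell)^\ell}{2\ell}\ge\frac{e^{-C-1}}{2\lceil C^2\rceil}.
\]

\end{document}
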